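# Hop-by-Hop Multipath Routing under Hard Buffer Limits: Constant-Factor Algorithms for Bounded Hop Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In hop-by-hop multipath routing, a router splits the traffic of each destination among several next hops, and all these next hops must fit in one table. Banner and Orda identified this buffer limit as a major challenge for multipath routing. We study congestion minimization under the limit, for arbitrary capacities, traffic matrices and buffer sizes, assuming that each router keeps at least one entry per destination.

For acyclic networks whose paths have at most $H$ links, we give a $2^{O(H)}$-approximation that exceeds no buffer, and we prove $2^{\Omega(H)}$ NP-hardness. For general networks, we obey all buffers and come within a factor $2^{O(H)}H^{2H}$ of the best $H$-hop routing. The factor drops to $1+\varepsilon$ if the buffers are enlarged $\mathrm{poly}(H/\varepsilon)$ times. In general networks the output may use paths of more than $H$ links. The algorithms are randomized and run in expected polynomial time for every fixed $H$. Their guarantees are independent of the network size. Without a hop bound, the problem is NP-hard to approximate within $N^{1-\varepsilon}$ on $N$ nodes.

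**Keywords:** Routing, Congestion, Forwarding tables, Approximation algorithms, Randomized rounding.

## 1. Introduction

Splitting traffic reduces congestion, but every split has to be stored somewhere. With source routing, the cost is the number of paths. For a single commodity, a limit on this number admits a 2-approximation [1], [2], and allowing $r$ times as many paths improves the factor to $1+1/r$ [1].

With hop-by-hop routing, the cost falls on the routers. If node $v$ holds $h_v(t)$ next hops for destination $t$, then $\sum_t h_v(t)$ must fit in the buffer of $v$. Banner and Orda [1, Section 6] proposed this restriction for future research. It differs from a limit on paths in two ways. Flows that meet at a node and share a destination must be treated alike from that node on. In addition, different destinations compete for table entries as well as for capacity.

Previous studies considered one next hop per destination (*confluent* flows), or a fixed number of them. For uniform node capacities, confluent flows admit logarithmic approximations in the single-destination case [4] (see also [3]), and $d\ge2$ next hops give a factor $1+1/(d-1)$ [5]. For arbitrary capacities, maximizing the confluently routed demand is hard within polynomial factors [6]. Polylogarithmic guarantees are known under the no-bottleneck assumption or with extra capacity [7]. Algorithms for degree-bounded directed trees exceed the degree bounds by polylogarithmic factors [10], [11].

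For source routing, short paths are known to give guarantees that do not depend on the network size [8]. We show that the same holds for hop-by-hop routing with shared tables and arbitrary capacities. We know of no earlier guarantee of this kind.

### Our Results

Throughout, each router keeps at least one entry per destination. We write $L$ for the input length.

For acyclic networks of depth $H$, we obtain a $2^{O(H)}$-approximation that obeys every buffer, in expected time $L^{O(H)}$ (Theorem 3.3). Its tables can be operated by round robin, with a next hop possibly listed several times. The exponential dependence on $H$ is the right one: approximation within $2^{\Omega(H)}$ is NP-hard even for one commodity, and even if buffers may be enlarged by a constant factor (Theorem 3.1).

For general networks, we compare with the best routing that obeys the buffers and uses paths of at most $H$ links. We obtain the factor $2^{O(H)}H^{2H}$ with the given buffers (Theorem 4.3), and the factor $1+\varepsilon$ with buffers enlarged $\mathrm{poly}(H/\varepsilon)$ times (Theorem 4.4). The output is loop-free but may contain longer paths. With the given buffers, both qualifications are necessary: the problem becomes inapproximable if the hop bound is removed from the benchmark or imposed on the output (Theorems 4.1 and 4.2).

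We start from a linear program over path prefixes, in the style of [9]. Independent rounding of such a program incurs logarithmic overloads. We avoid them by a selection theorem (Theorem 3.2), which meets all resource constraints after refusing a small part of the future requests of *every* table entry. The refused requests are recorded as a debt, and later decisions steer the traffic away from them, so no demand is lost.

The selection theorem is closest to the relaxed hypergraph matchings of Bamas, Garg and Rohwedder [12], whose guarantee loses $O(\log\log n)$. The idea of charging a configuration for its intersections with smaller ones appears there. Related congestion reductions for arborescences appear in [13], [14]. Our proof uses a backtracking argument in the tradition of the algorithmic local lemma [15]–[17] and of Rosenfeld's counting method [18].

### Organization

Section 2 gives the model. Section 3 treats acyclic networks, and Section 4 treats general networks. Section 5 lists open questions. The Appendix analyzes the backtracking procedure.

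## 2. Model and Problem Formulation

A *network* is a directed graph $G(V,E)$ without parallel links, with $N=|V|$ and capacities $c_e\in\mathbb Z^+$. Each *commodity* $(s,t)$, $s\ne t$, has an integer demand $\gamma^{(s,t)}\ge0$. Let $T\neq\emptyset$ be the set of destinations of positive demands, and let $\Gamma$ be the total demand.

Each $t\in T$ has a set $E_t\subseteq E$ of *admissible* links. This may be all of $E$, or, for example, the links on shortest paths to $t$. Every commodity with positive demand is assumed to have an admissible path.

**Definition 2.1** A *routing* assigns to each $t\in T$ a nonnegative link flow $f^t$ on $E_t$. The flow has acyclic support, is zero on the links leaving $t$, and has net outflow $\gamma^{(v,t)}$ at every $v\ne t$. The *splitting ratios* of $(v,t)$ are the fractions of the outflow of $f^t$ at $v$ that are sent on the individual links.

**Definition 2.2** Let $f_e=\sum_t f_e^t$. The *congestion* of a routing is $\max_e f_e/c_e$.

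**Definition 2.3** For $t\in T\setminus\{v\}$, let $h_v(t)$ be the number of links leaving $v$ on which $f^t$ is positive, or 1 if there is none. Node $v$ has a *buffer* $B_v\ge|T\setminus\{v\}|$, of which $b_v=B_v-|T\setminus\{v\}|$ entries are *spare*. A routing *obeys the buffers* if, for every $v$,
$$\sum_t h_v(t)\le B_v,\qquad\text{equivalently}\qquad \sum_t\,(h_v(t)-1)\le b_v .$$

We may assume that $b_v\le N^2$.

**Problem BLR (Buffer-Limited Routing)** Find a routing of minimum congestion among those that obey the buffers. Denote the minimum by $\alpha^*$.

**Definition 2.4** A network has *depth at most $H$* if its nodes have *levels* in $\{0,\dots,H\}$ that increase strictly along every link. In any network, an *$H$-hop routing* is one that decomposes into source-destination paths of at most $H$ links. Let $\alpha_H^*$ be the minimum congestion of an $H$-hop routing that obeys the buffers.

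**Lemma 2.1** Consider a routing in a network of depth at most $H$. If its splitting ratios are changed so that none grows by a factor larger than $\beta\ge1$, then no link flow grows by a factor larger than $\beta^H$.

**Proof** The flow $f_e^t$ is a sum over the paths that start at a source and end with $e$. Each term is a demand times a product of at most $H$ ratios. ■

## 3. Solution of Problem BLR in Acyclic Networks

In this section the network has depth at most $H$.

### 3.1 Intractability of Problem BLR

We use the following result of Feige [19] (see [20] for $r>1$). For every integer $r\ge1$ and every $\zeta>0$, given a set system and a number $k$, it is NP-hard to distinguish between two cases: some $k$ sets cover all elements, or no $rk$ sets cover more than a fraction $1-e^{-r}+\zeta$ of them. We amplify this gap by self-composition, as is done for longest paths in [21].

**Theorem 3.1** Fix $H\ge3$, an integer $r\ge1$ and $\zeta>0$, and let $d=\lfloor (H-1)/2\rfloor$. For one commodity in a network of depth at most $H$, it is NP-hard to distinguish between the following cases.

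a. $\alpha^*\le1$.

b. Every routing that obeys the buffers $rB_v$ has congestion at least $(1-e^{-r}+\zeta)^{-d}$.

**Proof** Let the set system have $n$ elements. A gadget consists of a root with buffer $k$, a node for each set and a node for each element. The root has a link to every set node. A set node has links to its elements, and a buffer large enough for all of them.

Start with one gadget, whose root is the source. Make each element node the root of a new gadget, and continue for $d$ stages in all. Join each of the $n^d$ final element nodes to the destination by a link of capacity 1. The demand and all other capacities equal $n^d$.

If $k$ sets cover the elements, assign each element to one of them, in every gadget. The resulting tree delivers one unit to each final element node, so the congestion is 1. In the other case, traffic reaches at most $(1-e^{-r}+\zeta)n$ elements of any gadget. It therefore uses at most $(1-e^{-r}+\zeta)^dn^d$ of the final links. ■

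In particular, every ratio below $(e/(e-1))^d$ is NP-hard with the given buffers. The ratio $1+\varepsilon$ is NP-hard whenever $r<\ln(d/\varepsilon)$.

### 3.2 Linear Programming Formulation

Fix $\eta\in\{1,\frac12,\frac14,\dots\}$ and put $\kappa=1+\eta$. The main result uses $\eta=1$. Smaller values are needed only in Section 4.4.

A *label* of a link consists of a *size* $m$ and a *type*. The size is a power of two in $[\frac12(\eta/2N)^H,\Gamma]$, and estimates the flow of one destination on the link. The type is *sole* or *shared*, and tells whether the link is the only next hop for that destination. A link leaving $v$ may be shared only if $b_v>0$.

A *trace* consists of a commodity $(s,t)$ with positive demand and a path of labeled links of $E_t$ that starts at $s$ and does not continue past $t$. The path may be empty. We write $|\sigma|$ for the number of links of a trace $\sigma$, and $m(\sigma)$ for the size of its last link. We write $\tau\succeq\sigma$ if $\tau$ equals or extends $\sigma$. The *children* of $\sigma$ are its extensions by one link.

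There is a *resource* for each link $e$, each pair $(v,t)$ and each node $v$. Let $\alpha$ be a target congestion. A nonempty trace $\sigma$ with destination $t$ and last link $e=(v,w)$ uses two resources:

- the resource $e$, with coefficient $a_e(\sigma)=1/(\alpha c_e)$;
- if the link is sole, the resource $(v,t)$, with $a_{(v,t)}(\sigma)=1/(2m(\sigma))$; if it is shared, the resource $v$, with $a_v(\sigma)=1/(4b_vm(\sigma))$.

All other coefficients are zero. The *level* of each of these resources is the level of $v$.

**Program BLR($\alpha$).** Find $x\ge0$, indexed by traces, such that

$$x(\sigma)=\gamma^{(s,t)}\qquad\text{for the empty trace $\sigma$ of each }(s,t),\tag{1}$$

$$x(\sigma)=\sum_{\tau\text{ child of }\sigma}x(\tau)\qquad\text{for each $\sigma$ not ending at its destination},\tag{2}$$

$$\sum_\tau a_\rho(\tau)x(\tau)\le1\qquad\text{for each resource }\rho,\tag{3}$$

$$m(\sigma)\sum_{\tau\succeq\sigma}a_\rho(\tau)x(\tau)\le x(\sigma)\qquad\text{for each $\rho$ and each nonempty }\sigma.\tag{4}$$

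Constraint (4) says that $m(\sigma)$ units, continuing as the traffic of $\sigma$ does, would not overload any resource on their own. The program has size $(L/\eta)^{O(H)}$. The *flow of $x$ on $e$* is the sum of $x(\sigma)$ over the traces whose last link is $e$.

**Lemma 3.1** Let $f$ be a routing of congestion $\alpha_f$ that obeys the buffers. For every $\alpha\ge\kappa^H\alpha_f$, Program BLR($\alpha$) has a solution whose flow on each link $e$ is at most $\kappa^Hf_e$.

**Proof** Delete all splitting ratios below $\eta/(2N)$ and renormalize. The remaining ratios grow by at most $1/(1-\eta/2)\le\kappa$. By Lemma 2.1, the new routing $\tilde f$ satisfies $\tilde f_e\le\kappa^Hf_e$. It obeys the buffers, and each positive $\tilde f_e^t$ lies in $[(\eta/2N)^H,\Gamma]$.

For destination $t$, give each used link $e=(v,w)$ the size $m$ with $m\le\tilde f^t_e<2m$. Make it sole if $h_v(t)=1$ and shared otherwise. For a trace with these labels, let $x(\sigma)$ be its demand times the product of the ratios along it. For all other traces, let $x(\sigma)=0$. Then (1) and (2) hold, and the flow of $x$ on $e$ is $\tilde f_e$.

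Constraint (3) is immediate for links and for pairs $(v,t)$. Node $v$ has at most $2b_v$ shared entries, because $h\le2(h-1)$ for $h\ge2$. Each contributes at most $1/(2b_v)$ to the resource $v$. This proves (3).

Let $x(\sigma)>0$, and let $\sigma$ have destination $t$ and last link $e$. The quantity $U=\sum_{\tau\succeq\sigma}a_\rho(\tau)x(\tau)/x(\sigma)$ depends only on $t$, $e$ and $\rho$, since forwarding does not depend on the past. The traces for $t$ that end with $e$ carry $\tilde f_e^t$ units in all, and no two of them have a common extension. Hence (3) gives $\tilde f_e^tU\le1$. As $m(\sigma)\le\tilde f_e^t$, constraint (4) follows. ■

### 3.3 Problem RS (Relaxed Selection)

Each round of our algorithm solves an instance of the following auxiliary problem.

**Problem RS** There are $n$ disjoint *groups* of *options*, with a probability distribution $q$ on each group. Each option has a finite set of *requests*. A request $u$ has a resource $\rho(u)$, a *frequency* $\pi(u)\ge0$ and a *weight* $w(u)>0$. Its *load* is $\pi(u)w(u)$. Each resource has an integer $k_\rho$ with $2^{k_\rho}\ge2/\eta$. Every option satisfies two conditions:

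(i) its requests put a total load of at most 1 on each resource;

(ii) its requests satisfy $\sum_u\pi(u)2^{-k_{\rho(u)}}\le1$.

Let $\mu_\rho$ be the expected load on $\rho$ when one option is drawn from each group according to $q$. Select one option from each group, and *accept* or *refuse* each request of the selected options, so that:

a. the accepted load on each resource $\rho$ is at most $\kappa^3\mu_\rho+8k_\rho/\eta$;

b. the refused requests of each selected option satisfy $\sum_u\pi(u)2^{k_{\rho(u)}}<1$.

We need a general lemma on choosing from groups. A *partial selection* is a set of options from distinct groups. A *term* is a pair $(o,S)$ such that $o\notin S$ and $\{o\}\cup S$ is a partial selection. It *meets* a group if $\{o\}\cup S$ does. Given coefficients $\theta(o,S)\ge0$, define, for a partial selection $A$ and $o\in A$,
$$\mathrm{cost}(o,A)=\sum_{S\subseteq A\setminus\{o\}}\theta(o,S).$$

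**Lemma 3.2** Suppose that, for every group,
$$\sum_{(o,S)\text{ meeting the group}}\theta(o,S)\prod_{o'\in\{o\}\cup S}\kappa q(o')\le\frac\eta2.\tag{5}$$
Then a randomized procedure finds a set $A$ with one option from each group and $\mathrm{cost}(o,A)<1$ for all $o\in A$. It takes $O(n+1/\eta)$ steps in expectation.

The proof is in the Appendix.

**Theorem 3.2** Every instance of Problem RS has a solution. One can be found in expected time polynomial in the size of the instance, $1/\eta$ and $\max_\rho k_\rho$.

**Proof** For a request $u$ and an option $o'$, let $\ell(u,o')\in[0,1]$ be the total load of those requests of $o'$ that have resource $\rho(u)$ and weight at most $w(u)$. Choose rationals $C_\rho$ with
$$4^{k_\rho+1}\eta^{-2}e^{\kappa^2\eta\mu_\rho}\le C_\rho\le2\cdot4^{k_\rho+1}\eta^{-2}e^{\kappa^2\eta\mu_\rho}.$$
For a request $u$ of an option $o\in A$, let $F(u,A)=\prod_{o'\in A\setminus\{o\}}(1+\eta\ell(u,o'))$. Define
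$$\mathrm{cost}(o,A)=\sum_{u\text{ of }o}\frac{\pi(u)2^{k_{\rho(u)}}}{C_{\rho(u)}}F(u,A).\tag{6}$$
This has the form required by Lemma 3.2. The coefficient $\theta(o,S)$ is obtained by replacing $F(u,A)$ with $\prod_{o'\in S}\eta\ell(u,o')$.

We verify (5) for a group $O$. For any request $u$ with resource $\rho$,
$$\sum_S\prod_{o'\in S}\kappa q(o')\eta\ell(u,o')\le\prod_{o'}\big(1+\kappa\eta q(o')\ell(u,o')\big)\le e^{\kappa\eta\mu_\rho}.$$
Put $D_\rho=2^{k_\rho}e^{\kappa\eta\mu_\rho}/C_\rho$. The terms $(o,S)$ with $o\in O$ contribute at most
$$\sum_{o\in O}q(o)\sum_{u\text{ of }o}\pi(u)\,\kappa D_{\rho(u)}.\tag{7}$$
The terms in which $S$ contains some $o'\in O$ contribute at most
$$\kappa^2\eta\sum_{o'\in O}q(o')\sum_oq(o)\sum_{u\text{ of }o}\pi(u)\ell(u,o')D_{\rho(u)}.$$
Since $\ell(u,o')$ counts only requests of weight at most $w(u)$, we have
$$\pi(u)\ell(u,o')\le\pi(u)w(u)\sum_{u'\text{ of }o':\ \rho(u')=\rho(u)}\pi(u').$$
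The sum of $q(o)\pi(u)w(u)$ over all requests with resource $\rho$ is $\mu_\rho$. Hence the second contribution is at most
$$\sum_{o'\in O}q(o')\sum_{u'\text{ of }o'}\pi(u')\,\kappa^2\eta\mu_{\rho(u')}D_{\rho(u')}.\tag{8}$$
The inequality $1+y\le e^{\eta y}/\eta$, with $y=\kappa\eta\mu_\rho$, gives
$$\kappa(1+\kappa\eta\mu_\rho)D_\rho\le\frac2\eta\cdot\frac{2^{k_\rho}e^{\kappa^2\eta\mu_\rho}}{C_\rho}\le\frac\eta2\,2^{-k_\rho}.$$
By (ii), the sum of (7) and (8) is at most $\eta/2$, as required.

Let $A$ be the selection given by Lemma 3.2. Refuse $u$ exactly when $F(u,A)>C_{\rho(u)}$. Property b follows from (6).

For property a, let $u$ be an accepted request of largest weight on $\rho$, and let $o$ be its option. The accepted load of the other options on $\rho$ is at most $\ell=\sum_{o'\in A\setminus\{o\}}\ell(u,o')$. Since $1+\eta y\ge\kappa^y$ on $[0,1]$, we have $\kappa^\ell\le F(u,A)\le C_\rho$. Moreover, $\ln\kappa\ge\eta/\kappa$, and $1/\eta\le2^{k_\rho-1}$ implies $C_\rho\le32^{k_\rho}e^{\kappa^2\eta\mu_\rho}$. Therefore $\ell\le\kappa^3\mu_\rho+7k_\rho/\eta$. The option $o$ adds at most 1, by (i).

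The Appendix shows that each step takes polynomial time for the costs (6). ■

### 3.4 Approximation Scheme for Problem BLR

We round a solution $x$ of Program BLR($\alpha$) level by level, ignoring traces with $x(\sigma)=0$. The rounding has an integer parameter $R\ge1$, which is 1 when the buffers must be obeyed. Put
$$K=\frac8\eta,\qquad\delta=\frac{192\log_2K}{\eta^2R}.$$

**Definition 3.1** A *parcel* $(\sigma,y,X)$ consists of a trace $\sigma$, a mass $y>0$ located at the last node of $\sigma$, and a set $X$ of proper extensions of $\sigma$, which are called *marked*. Its *load* on $\rho$ and its *debt* are, respectively,
$$y\sum_{\tau\succ\sigma,\ \tau\notin X}a_\rho(\tau)\frac{x(\tau)}{x(\sigma)}\qquad\text{and}\qquad\sum_{\tau\in X}K^{|\tau|-|\sigma|}\frac{x(\tau)}{x(\sigma)}.$$

A marked trace is not charged for its resources, and the parcel will never be sent along it.

Initially, each commodity with positive demand has one parcel, with its empty trace, its demand as mass, and no marks. Let $\Lambda_j(\rho)$ be the total load on $\rho$ at the start of round $j$. By (1) and (3), $\Lambda_0(\rho)\le1$. Let $Y_j$ be the maximum of 1 and the loads $\Lambda_j(\rho)$ of the resources of level $j$.

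> **Procedure Round($j$)**, executed for $j=0,\dots,H-1$
>
> **1.** For each node $v$ of level $j$ and each $t\ne v$ whose parcels at $v$ have total mass $g>0$:
>
> a. A *candidate* is such a parcel $(\sigma,y,X)$ together with a child $\tau$ of $\sigma$. Its probability is $p=yx(\tau)/(gx(\sigma))$. Its *inherited debt* is $\sum_{\tau'\in X,\ \tau'\succeq\tau}K^{|\tau'|-|\tau|}x(\tau')/x(\tau)$.
>
> b. Let $z$ be the sum of $gp/m(\tau)$ over the candidates with $\tau\notin X$. Let $z'$ be the part of this sum due to shared links. Allocate $n=R(1+\lfloor z'/(4Y_j)\rfloor)$ table entries to $(v,t)$.
>
> c. Discard the candidates with inherited debt above $1/2$ or with $m(\tau)<\eta g/(4z)$. Let $q$ be $p$ conditioned on the others.
>
> d. For each of the $n$ entries, form a group whose options are copies of the remaining candidates, with distribution $q$.
>
> **2.** Put $P=24Y_j/(\eta R)$. An option has one request for each unmarked $\tau'\succeq\tau$ and each of the two resources $\rho$ of $\tau'$. The request has frequency $x(\tau')/x(\tau)$ and weight $(g/n)a_\rho(\tau')/P$. For a resource of level $j+d$, put $k_\rho=(d+1)\log_2K$. Solve Problem RS for all the groups together.
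>
> **3.** Remove the parcels considered in step 1. For each selected option, add $g/n$ to $f^t$ on the last link of $\tau$, and create a parcel $(\tau,g/n,X')$. Here $X'$ consists of the proper extensions of $\tau$ that lie in $X$ or had a request of this option refused.

*Fig. 3.1: Procedure Round*

**Lemma 3.3** Suppose that every parcel has debt at most 1 at the start of round $j$. Then the round is well defined and has the following properties.

a. Every new parcel has debt at most 1.

b. At each node $v$ of level $j$, the allocations satisfy $\sum_t(n/R-1)\le b_v$.

c. For each resource $\rho$ of level $j+d$ with $d\ge1$,
$$\Lambda_{j+1}(\rho)\le\kappa^4\Lambda_j(\rho)+\delta(d+1)Y_j.\tag{9}$$
For a link $e$ of level $j$, the right side of (9) with $\rho=e$ and $d=0$ bounds $f_e/(\alpha c_e)$.

**Proof** The loads of the resources $(v,t)$ and $v$ are at most $Y_j$. Hence $z-z'\le2Y_j$ for each $t$, and $\sum_tz'\le4b_vY_j$. The second inequality proves b. The first gives
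$$z\le2Y_j+4Y_jn/R\le6Y_jn/R.\tag{10}$$

By (2), $p$ is a probability distribution. The debt of a parcel is $K$ times the mean inherited debt of its candidates. Thus the inherited debt exceeds $1/2$ with probability at most $2/K=\eta/4$. This event includes every candidate with $\tau\in X$. In particular, $z>0$.

By Markov's inequality, the candidates with $\tau\notin X$ and $1/m(\tau)>4z/(\eta g)$ also have probability at most $\eta/4$. Therefore $q$ is well defined and $q\le\kappa p$.

By (10), each remaining candidate satisfies $g/n\le4zm(\tau)/(\eta n)\le Pm(\tau)$. Together with (4), this is condition (i) of Problem RS.

Consider the traces $\tau'\succeq\tau$ whose last link leaves level $j+d$. None extends another, so by (2) their frequencies sum to at most 1. Each has at most two requests. The sum in (ii) is therefore at most $2\sum_{d\ge0}K^{-d-1}\le1$. Finally, $2^{k_\rho}\ge K\ge2/\eta$. Hence Theorem 3.2 applies.

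For each selected option, the refused requests satisfy $\sum\pi(u)K^{d+1}<1$, where $j+d$ is the level of $\rho(u)$. The requests of $\tau$ itself have frequency 1, so they are accepted. A trace $\tau'\succeq\tau$ whose last link leaves level $j+d$ satisfies $|\tau'|-|\tau|\le d$. The new marks thus add less than $1/K$ to an inherited debt of at most $1/2$. This proves a.

Let $\Lambda'(\rho)$ be the part of $\Lambda_j(\rho)$ due to the parcels considered in step 1. Each pair $(v,t)$ has $n$ groups of mass $g/n$, and $q\le\kappa p$. Hence $P\mu_\rho\le\kappa\Lambda'(\rho)$. The accepted load on $\rho$, multiplied by $P$, is at most
$$\kappa^4\Lambda'(\rho)+8Pk_\rho/\eta=\kappa^4\Lambda'(\rho)+\delta(d+1)Y_j.$$
For $d\ge1$ this bounds the load of the new parcels, and the other parcels are unchanged. For a link $e$ of level $j$ it bounds $f_e/(\alpha c_e)$, since all requests for $e$ by selected options are accepted. This proves c. ■

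When a node is processed, all its predecessors have already been processed. The mass $g$ therefore equals its own demand plus its inflow, and all of it is forwarded. Thus the $H$ rounds produce a routing.

**BLR Approximation Scheme** Set $\eta=R=1$. Find the smallest $\alpha$ of the form $\kappa^i/\sum_ec_e$, $i=0,1,\dots$, for which Program BLR($\alpha$) is feasible. Apply the $H$ rounds to a solution.

**Theorem 3.3** In a network of depth at most $H$, the BLR Approximation Scheme runs in expected time $L^{O(H)}$. It returns a routing that obeys the buffers and has congestion at most $2368^H\alpha^*$. Each router splits each destination's traffic equally among its entries, and the buffers are obeyed even if repeated next hops are counted separately.

**Proof** We have $1/\sum_ec_e\le\alpha^*\le\Gamma$. By Lemma 3.1, polynomially many values of $\alpha$ are tried, and the one chosen is at most $2^{H+1}\alpha^*$. The claims about the entries follow from step 3 and Lemma 3.3b.

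Here $\kappa^4=16$ and $\delta=576$. We claim that $\Lambda_j(\rho)\le(d+1)1184^j$ for every resource of level $j+d$, $d\ge0$. This holds for $j=0$. If it holds for $j$, then $Y_j\le1184^j$, and for $d\ge1$ inequality (9) gives
$$\Lambda_{j+1}(\rho)\le592(d+1)1184^j\le d\cdot1184^{j+1}.$$
This is the claim for $j+1$. By Lemma 3.3c, every link satisfies
$$f_e/c_e\le592\cdot1184^{H-1}\alpha\le2368^H\alpha^*.$$

There is one parcel per commodity and one per allocated entry. Hence each instance of Problem RS has size $L^{O(H)}$. ■

## 4. Solution of Problem BLR in General Networks

### 4.1 Intractability

We first show that a hop bound is needed in the benchmark. The proof uses a tree of disjoint-path gadgets, a device also used in [4].

**Theorem 4.1** For every $\varepsilon\in(0,1)$, Problem BLR is NP-hard to approximate within $N^{1-\varepsilon}$, even for one commodity and buffers in $\{1,2\}$.

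**Proof** Given a digraph on $n_0$ nodes with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether it has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [22]. Delete the links leaving $t_1$ and $t_2$, and add the link $(t_1,s_2)$. Give $t_1$ buffer 2, and give all other nodes buffer 1.

Arrange copies of this gadget in a complete binary tree with $d$ levels. The nodes $t_1$ and $t_2$ of a copy are joined to the nodes $s_1$ of its two children, respectively. In the last level they are joined to the destination by links of capacity 1. The source is the node $s_1$ of the root. The demand and all other capacities equal $2^d$.

If the disjoint paths exist, equal splitting at every $t_1$ gives congestion 1. Conversely, suppose that both $t_1$ and $t_2$ carry traffic in some copy. The traffic then follows one path from $s_1$ to $t_1$ and one from $s_2$ to $t_2$. These paths are disjoint, since from a common node both would continue to $t_1$.

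Hence, if the disjoint paths do not exist, only one final link is used and the congestion is $2^d$. Since $N\le2^dn_0$, it suffices to take $d=\lceil\varepsilon^{-1}\log_2n_0\rceil$. ■

Next, the hop bound cannot in general be imposed on the output.

**Theorem 4.2** For every constant $c$, it is NP-hard to find a 3-hop routing that obeys the buffers and has congestion at most $N^c\alpha_3^*$, even for one destination.

**Proof** We reduce from satisfiability of formulas in which each clause is all positive or all negative [23]. Let there be $m$ clauses, and let all buffers be 1. Each variable has a node with two routes to the destination: a direct link of capacity $m$, and a private path of two links.

A positive clause is a source of demand $W$ with links to its variables. A negative clause is a source of demand 1 with a link to a private node, which has links to its variables. All unspecified capacities equal $mW$.

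Call a variable true if its node uses the two-link path. A satisfying assignment gives a 3-hop routing of congestion at most 1. In any 3-hop routing, every negative clause passes through a false variable. If the congestion is below $W/m$, every positive clause also passes through a true variable. Take $W>mN^c$. ■

### 4.2 The Expanded Network

From now on, assume that every commodity with positive demand has an admissible path of at most $H$ links. Minimum-hop trees then show that $\alpha_H^*$ is finite.

The *expanded network* $G'$ has nodes $(v,i)$ for $v\in V$ and $0\le i\le H$. Each link $e=(u,v)$ has $H$ copies $((u,i),(v,i+1))$, each of capacity $c_e$. Each $t\in T$ is represented by a new destination $t'$, with links of capacity $\sum_ec_e$ from all nodes $(t,i)$. These links are admissible for $t'$, as are the copies of the links of $E_t$ that do not leave $t$. The commodity $(s,t)$ becomes $((s,0),t')$. The depth of $G'$ is at most $H+1$.

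Lift each path of an optimal $H$-hop routing to $G'$ by counting its hops. The *lifted routing* has congestion at most $\alpha_H^*$, and the copies of each link $e$ together carry at most $\alpha_H^*c_e$. Each copy of $v$ uses at most $b_v$ spare entries, and the copies $(v,H)$ use none.

### 4.3 Approximation Scheme with the Given Buffers

**Theorem 4.3** In any network, a routing that obeys the buffers and has congestion at most $2^{O(H)}H^{2H}\alpha_H^*$ can be found in expected time $L^{O(H)}$. It need not be an $H$-hop routing.

**Proof** Give each copy of $v$ in $G'$ exactly $\lfloor b_v/H\rfloor$ spare entries. Wherever the lifted routing uses $h$ next hops, keep the $\lceil h/H\rceil$ with the largest ratios and renormalize. Since $\lceil h/H\rceil-1\le(h-1)/H$, the result obeys the new buffers. No ratio grows by a factor larger than $H$. By Lemma 2.1 and Theorem 3.3, we can therefore compute a routing $f'$ in $G'$ that obeys these buffers and has congestion
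$$\alpha'\le(2368H)^{H+1}\alpha_H^*.$$

It remains to choose one copy of each node for each destination. Fix $t$. For $v\ne t$, let $g(v,i)$ be the outflow of $(v,i)$ toward $t'$. Then $g(v,0)=\gamma^{(v,t)}$ and $g(v,H)=0$. Define
$$\Psi(v)=2\max_{0\le i<H}(2H)^ig(v,i).$$
If $\Psi(v)>0$, let $v$ use the splitting ratios of a copy that attains the maximum. Each of its next hops is then either $t$ or a node with positive $\Psi$.

Suppose that every such node $u$ sent $\Psi(u)$ units according to its ratios. At a node $v$ with $\Psi(v)>0$, the demand plus the inflow would be at most
$$g(v,0)+\sum_{i=1}^{H-1}2(2H)^{i-1}g(v,i)\le\frac{\Psi(v)}2+\frac{(H-1)\Psi(v)}{2H}<\Psi(v).$$
In matrix form, $\gamma+Q\Psi<\Psi$ on the nodes with positive $\Psi$, where $Q\ge0$ is the forwarding matrix. Thus $Q$ has spectral radius below 1. The chosen ratios therefore deliver all the traffic to $t$, and the actual outflows $\sum_{k\ge0}Q^k\gamma$ are at most $\Psi$.

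Consequently, the flow for $t$ on a link $e$ is at most $2(2H)^{H-1}$ times the flow for $t'$ on one copy of $e$. Summing over the destinations and the $H$ copies bounds the congestion by $(2H)^H\alpha'$. Node $v$ uses at most $H\lfloor b_v/H\rfloor\le b_v$ spare entries. Finally, cancel any flow cycles. This increases neither flows nor tables. ■

If all paths in each $E_t$ have at most $H$ links, then every routing is an $H$-hop routing, and Theorem 4.3 approximates Problem BLR itself. This covers multipath routing over minimum-hop paths in any network of diameter at most $H$.

### 4.4 A Bicriteria Scheme

**Theorem 4.4** For every $\varepsilon\in(0,1]$ there is an $r=O(H^6\varepsilon^{-3}\log(2H/\varepsilon))$ with the following property. In any network, a routing that obeys the buffers $rB_v$ and has congestion at most $(1+\varepsilon)\alpha_H^*$ can be found in expected time $(L/\varepsilon)^{O(H)}$. It need not be an $H$-hop routing.

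**Proof** Put $J=H+1$. Let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon/(20J)$. Let $R$ be the smallest integer with $\delta\le\eta/J^2$, and put $r=HR$. Give every copy of $v$ in $G'$ exactly $b_v$ spare entries.

To Program BLR($\alpha$) on $G'$, add the constraints $\sum_{e'}\Lambda_0(e')\le1$, where $e'$ ranges over the copies of a link $e\in E$. These constraints are linear in $x$. By Lemma 3.1 applied to the lifted routing, the search for $\alpha$ ends with $\alpha\le\kappa^{J+1}\alpha_H^*$. Apply the $J$ rounds to a solution.

Since $\kappa^4+\delta J\le\kappa^5$, induction with (9) bounds all remaining loads in round $j$, and $Y_j$, by $\kappa^{5j}$. Unrolling Lemma 3.3c then shows that the flow on a copy $e'$ of $e$ is at most
$$\alpha c_e\kappa^{5J}\big(\Lambda_0(e')+J^2\delta\big)\le\alpha c_e\kappa^{5J}\big(\Lambda_0(e')+\eta\big).$$

Add up the flows on the copies of each link, and cancel cycles. The congestion is at most
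$$\alpha\kappa^{5J}(1+H\eta)\le\kappa^{8J}\alpha_H^*\le(1+\varepsilon)\alpha_H^*.$$
By Lemma 3.3b, each of the $H$ forwarding copies of $v$ contributes at most $R(|T\setminus\{v\}|+b_v)=RB_v$ entries. This count includes one entry for each destination without traffic at $v$. ■

## 5. Future Research

**General networks.** For acyclic networks of depth $H$, the best polynomial-time ratio is $2^{\Theta(H)}$, unless NP has randomized polynomial-time algorithms. For general networks, it lies between $2^{\Omega(H)}$ and $2^{O(H)}H^{2H}$. The additional loss comes from dividing each buffer among the copies of a node and then merging the copies.

**The cost of near-optimal congestion.** For fixed $\varepsilon$, the buffer enlargement needed for the ratio $1+\varepsilon$ is at least logarithmic in $H$ and at most polynomial in $H$. Its true order is open.

**Practical schemes.** Our constants are large and have not been optimized, and the program has size $L^{O(H)}$. It remains open whether comparable guarantees can be obtained with a running-time exponent independent of $H$, or by a distributed algorithm.

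## Appendix

This Appendix proves Lemma 3.2. For a partial selection $A$, put
$$\Phi(A)=\prod_{o\in A}\max\{0,\,1-\mathrm{cost}(o,A)\},\qquad\omega(A)=\Phi(A)\prod_{o\in A}q(o).$$
Start with $A=\emptyset$, and repeat the following step until every group is represented.

> **1.** Draw $o$ according to $q$ from the first group not represented in $A$, and let $A^+=A\cup\{o\}$. Put $\xi(o)=1$, and $\xi(o')=1-\mathrm{cost}(o',A)$ for $o'\in A$.
>
> **2.** With probability $\Phi(A^+)/\Phi(A)$, replace $A$ by $A^+$.
>
> **3.** Otherwise, call a term $(o',S)$ *new* if $o\in\{o'\}\cup S\subseteq A^+$. Choose a new term with probability proportional to $\theta(o',S)/\xi(o')$, and replace $A$ by $A^+\setminus(\{o'\}\cup S)$.

*Fig. A.1: One step of the backtracking procedure*

**Proof of Lemma 3.2** Removing options cannot increase a cost, so $\Phi(A)>0$ throughout. Let $\Delta(o')$ be the sum of $\theta(o',S)$ over the new terms with first component $o'$. Given $A$ and $o$, the probability of reaching line 3 is
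$$1-\prod_{o'\in A^+}\max\Big\{0,\,1-\frac{\Delta(o')}{\xi(o')}\Big\}\le\sum_{o'\in A^+}\frac{\Delta(o')}{\xi(o')}.$$
Hence the probability of reaching line 3 and choosing a particular term $(o',S)$ is at most $\theta(o',S)/\xi(o')$. The resulting set $A'$ satisfies $\Phi(A)/\xi(o')\le\Phi(A')$. Therefore
$$\omega(A)\,q(o)\,\frac{\theta(o',S)}{\xi(o')}\le\omega(A')\,\bar\theta(o',S),\qquad\text{where }\ \bar\theta(o',S)=\theta(o',S)\prod_{o''\in\{o'\}\cup S}q(o'').\tag{11}$$
For the move in line 2, we have
$$\omega(A)\,q(o)\,\frac{\Phi(A^+)}{\Phi(A)}=\omega(A^+).\tag{12}$$

We now define numbers $\phi_i(I)$ for sets $I$ of groups. Initially $\phi_0(\emptyset)=1$ and all other values are zero. Each $I$ that misses some group, with first missing group $O$, contributes to $\phi_{i+1}$ as follows.

- It contributes $\phi_i(I)$ to $\phi_{i+1}(I\cup\{O\})$.
- For each term $(o',S)$ that meets $O$ and whose other groups form a set $I'\subseteq I$, it contributes $\phi_i(I)\bar\theta(o',S)$ to $\phi_{i+1}(I\setminus I')$.

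Let $I(A)$ be the set of groups represented in $A$. The selection before a step and the option drawn are determined by the selection after the step, the previous set $I$, and the chosen term, if any. Induction with (11) and (12) thus shows that the probability of making an $i$-th step and arriving at $A$ is at most $\omega(A)\phi_i(I(A))$.

For each $I$, the values $\omega(A)$ with $I(A)=I$ sum to at most 1. The probability of making an $i$-th step is therefore at most $\sum_I\phi_i(I)$.

Let $Z_i=\sum_I\kappa^{-|I|}\phi_i(I)$. Since $|I'|=|S|$, condition (5) gives
$$Z_{i+1}\le\frac{1+\eta/2}{\kappa}\,Z_i\le\Big(1-\frac\eta4\Big)Z_i.$$
Hence an $i$-th step is made with probability at most $\kappa^nZ_i\le e^{\eta n-\eta i/4}$. The expected number of steps is $O(n+1/\eta)$. At termination $\Phi(A)>0$, so all costs are below 1. ■

For the costs (6), the terms need not be listed. The values of $\Phi$ are computed directly from (6). In line 3, first choose an option $o'\in A^+$ and one of its requests $u$. Do so with probability proportional to the increase in the summand of $u$ in (6), divided by $\xi(o')$; for $o'=o$, the increase is the whole summand. Then include each $o''\in A^+\setminus\{o'\}$ in $S$ independently with probability $\eta\ell(u,o'')/(1+\eta\ell(u,o''))$, except that $o$ is always included when $o'\ne o$. Expanding the product $F(u,A^+)$ shows that this gives the required distribution, in polynomial time.
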